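# Optimal Signal Recovery under Unknown Saturation by Linear Loss and Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for compressive sensing with saturation usually require a detector that is exactly linear until it clips. We allow an unknown nondecreasing response curve. The saturation signs enter through a linear loss, and the measured values enter only through their order. Suppose that the curve increases on a window of length $\tau$. From $M\gtrsim K\log(eN/K)/\tau$ noiseless Gaussian measurements, a convex program then recovers a $K$-sparse unit vector in $\mathbb R^N$ with error $O(K\log(eN/K)/(\tau M^2))$. The standard rate for unknown curves is $M^{-1/2}$. We also treat noise, sign flips, general monotone curves and an $\ell_0$ constraint. Lower bounds for all decoders determine the minimax error for such windows up to constants. They show that not knowing the curve costs only a constant factor once the noise level exceeds $1/M$.

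## I. Introduction

Real detectors seldom pass from exact linearity to saturation at a sharp corner. Their response bends first, and its shape is rarely known exactly. Let $\bar x\in\mathbb R^N$ be a $K$-sparse unit vector, let $\phi_1,\dots,\phi_M$ be the rows of a sensing matrix $\Phi$, and let $n_i$ be noise of level $\epsilon$. We observe
$$y_i=\psi(q_i),\qquad q_i=\phi_i^\top\bar x+n_i,$$
where $\psi$ is nondecreasing and **unknown**. Hard clipping is one such curve. The data have two parts:

1. The unsaturated part, where the values are distorted but their order is correct.
2. The saturated part, where an indicator $s_i=\pm1$ tells which limit was reached. It may be flipped. For unsaturated measurements, $s_i=0$.

He, Huang, Liu and Yan [1] treat hard clipping by a quadratic loss on the first part and a linear loss on the second. Their main theorem bounds the error for the $\ell_1$ and $\ell_0$ penalties. As printed, the bounds do not decrease with $M$ when the trade-off parameter is fixed. With the usual scaling of the concentration step, the argument gives the orders $M^{-1/2}$ and $M^{-1/4}$, even without noise. Other work gives consistent reconstruction [2], exact and robust recovery [3], [4], sharp stability constants [5] and likelihood methods [6]. All of it relies on a known linear response below saturation.

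For an unknown curve, the generalized Lasso has error $O(\sqrt{K\log(eN/K)/M})$ [7]. This rate was recently made uniform over signals, up to logarithms, for discontinuous curves [8]. Rates near $M^{-1}$ are known for noiseless sign measurements [9] and, in low dimension, for level-set regression [10]. We know of no faster guarantee for sparse recovery under an arbitrary unknown increasing curve.

The use of order is an old idea. Kruskal [11] fitted linear models by their distance to the order-consistent vectors, and Boufounos [12] used order to handle unknown distortion in compressive sensing. Nguyen, Goyal and Varshney [13] observed numerically, in fixed dimension, that the order of $M$ frame coefficients gives a mean squared error of order $M^{-4}$.

We combine Kruskal's distance with the linear loss and determine the resulting error. Put $L=K\log(eN/K)$. Suppose that $\psi$ increases on a window of length $\tau\gtrsim L/M$ and is flat on both sides. With reliable signs, the minimax error has order
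$$\epsilon\sqrt{\frac{L}{M(\tau+\epsilon)}}+\frac1M\sqrt{\frac{\epsilon L}{\tau}}+\frac{L}{\tau M^2}.$$
One convex program attains it without knowing $\psi$, $\tau$ or $\epsilon$. We prove a corresponding result for the noisy signs of [1].

## II. Sparse Signal Recovery under an Unknown Curve

Define the active set of the detector by
$$S=\{t:\ \psi(t-\delta)<\psi(t+\delta)\text{ for all }\delta>0\}.$$
Outside $S$, the curve is locally constant. We treat two cases together.

- **(R) Reliable signs.** Every $y_i$ is recorded correctly, and $S$ is arbitrary. Put $\Omega=\{1,\dots,M\}$ and $S_r=\{t:\operatorname{dist}(t,S)\le r\}$.
- **(F) Flipped signs.** The set $S$ is an interval of length $\tau>0$, and a saturated measurement supplies only a noisy $s_i$. Put $\Omega=\{i:q_i\in S\}$ and $S_r=S$. As in [1], the decoder knows which measurements are saturated.

Write $i\prec j$ if $i,j\in\Omega$ and $y_i<y_j$. Let
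$$\mathcal C=\{v\in\mathbb R^M:\ v_i\le v_j\text{ whenever }i\prec j\},\qquad D(v)=\operatorname{dist}(v,\mathcal C).$$
The proposed model is
$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad f(x)+\gamma\|x\|_2+D(\Phi x)\qquad\text{s.t.}\quad s^\top\Phi x=1.\tag{1}$$
Here $f(x)=\nu\|x\|_1$, or $f$ is the indicator function of $\{\|x\|_0\le K\}$. The estimate $\hat x$ is any minimizer, scaled to unit length. The linear loss fixes the scale, as in [14]. Leaving $D$ unsquared follows the square-root Lasso [15].

**Assumption 1.** The signal $\bar x$ is fixed. The triples $(\phi_i,n_i,s_i)$ are i.i.d., with $\phi_i\sim\mathcal N(0,I)$, $s_i\in[-1,1]$, and $n_i$ independent of $\phi_i$. With $g=\Phi\bar x$, the triple $(g_i,n_i,s_i)$ is independent of $\phi_i-g_i\bar x$, and
$$\lambda=\mathbb E[s_ig_i]>0.$$

This $\lambda$ is the sign correlation used in [1].

**Assumption 2.** There are constants $b\ge1$ and $\kappa>0$ such that $\emptyset\ne S\subset[-b,b]$ and the following holds. Either $n_i=0$ and $\epsilon=0$, or
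$$0<\epsilon\le b,\qquad \mathbb E\exp(n_i^2/\epsilon^2)\le e,\qquad \operatorname{Var}(n_i)\ge\kappa\epsilon^2.$$

The noise need not be centered, and Remark 1 removes the variance condition. Throughout, $c,C,C_1$ are positive constants that depend only on $b$ and $\kappa$.

The error is governed by
$$\mu(r)=|S_r|,\qquad V(r)=M\mu(r)\min\{1,Mr\},$$
where $|\cdot|$ is Lebesgue measure. Up to constants, $V(r)$ counts disjoint pairs of measurements that lie within distance $r$ and are still distinguished by the detector. We have
$$\mu(ar)\le a\mu(r)\qquad(a\ge1).\tag{2}$$
In case (R), this holds because every component of $S_r$ has length at least $2r$. In case (F), $\mu$ is constant. Thus $V$ is continuous and nondecreasing, with $V(0)=0$.

A *matching* $P$ is a set of pairs $i\prec j$ in which no index occurs twice. Define the subadditive function
$$D_P(v)=\Big(\tfrac12\sum_{(i,j)\in P}(v_i-v_j)_+^2\Big)^{1/2}.$$
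Let $m$ be the projection of $g$ onto $\mathcal C$, and put $\xi=g-m$ and $R=\|\xi\|_2$.

**Lemma 1.** For every matching $P$ and all $v,w\in\mathbb R^M$:

(a) $D(v)\ge D_P(v)$ and $\|\xi\|_1\ge\sum_{(i,j)\in P}(g_i-g_j)$.

(b) $D(g+w)^2\ge R^2+2\xi^\top w+D(m+w)^2$.

(c) If $R>0$, there is a matching $P_0$ with $m_i=m_j$ on every pair and $|P_0|\ge\|\xi\|_1^2/(8R^2)$.

**Lemma 2.** Let $\epsilon\le\rho\le b$ and $V=V(\rho)\ge1$. With probability at least $1-Ce^{-cV}$:

(a) $R\le C\rho\sqrt V$.

(b) There is a matching $P_1$ with $|P_1|\ge cV$ and $|g_i-g_j|\le6\rho$ on every pair.

(c) If $\rho=\epsilon$, there is a matching $P_2$ with $|P_2|\ge cV$ and $g_i-g_j\ge c\epsilon$ on every pair.

Fix $t\ge0$ and a set $T\supseteq\operatorname{supp}\bar x$ of size $K$. Put
$$\ell=\log(eN/K)+t/K,\qquad [h]=\sqrt K\|h\|_2+\|h_{T^c}\|_1.$$

**Lemma 3.** Let a vector $v$ and a matching $P$ be functions of $(g,n,s)$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-2e^{-K\ell}$, every $h\perp\bar x$ satisfies
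$$|v^\top\Phi h|\le C_0\|v\|_2\sqrt\ell\,[h],\qquad D_P(\Phi h)\ge\tfrac13\sqrt{|P|}\,\|h\|_2-C_0\sqrt\ell\,[h].$$

The lemmas are proved in the Supplement. They lead to the main result.

**Theorem 1.** Under Assumptions 1 and 2, let
$$\nu\ge16C_0(1+\epsilon/\lambda)\sqrt\ell,\qquad d=K\nu^2,\qquad M\ge C_1d/\lambda^2,\qquad 0\le\gamma\le\lambda\sqrt M,$$
where $C_1$ is sufficiently large. Let $\rho$ be the smallest number in $[\epsilon,b]$ with $V(\rho)\ge C_1d$. For either choice of $f$, with probability at least $1-Ce^{-L-t}$,
$$\|\hat x-\bar x\|_2\le C\min\left\{\rho\sqrt{\frac d{V(\rho)}},\ \frac{\sqrt d}{\gamma}\right\}.$$
The first term is omitted if no such $\rho$ exists, and the second if $\gamma=0$.

*Proof.* The variables $s_ig_i$ are sub-Gaussian. Also $q\in\mathcal C$, and $\mathbb E\exp(\|n\|_2^2/\epsilon^2)\le e^M$ when $\epsilon>0$. Hence, except with probability $2e^{-c\lambda^2M}$,
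$$s^\top g\ge\lambda M/2,\qquad R\le\|n\|_2\le2\epsilon\sqrt M.$$
We also use Lemma 2 at $\rho$, if it exists, and Lemma 3 for the vectors $s,\xi$ and the matchings $P_0,P_1$. The total failure probability is at most $Ce^{-K\ell}=Ce^{-L-t}$.

Let $J$ be the objective of (1), with $f$ left out in the $\ell_0$ case. It is convex and positively homogeneous. Scale a minimizer $x^*$ so that $s^\top\Phi x^*=s^\top g$. Then $J(x^*)\le J(\bar x)$, so every point $x$ of the segment $[\bar x,x^*]$ satisfies
$$J(x)\le J(\bar x)\,\frac{s^\top\Phi x}{s^\top g}.\tag{3}$$
This inequality is invariant under positive scaling of $x$.

Put $r=\|\hat x-\bar x\|_2/2\le1$, and assume $r>0$. The segment avoids the origin. Along it, the angle to $\bar x$ moves continuously from $0$ to at least $2r$, so it takes the value $\arctan r$. Thus (3) holds at some $\bar x+h$ with $h\perp\bar x$ and $\|h\|_2=r$. Let $w=\Phi h$.

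Since $J(\bar x)\le\sqrt d+\gamma+R\le2(\lambda+\epsilon)\sqrt M$, Lemma 3 gives
$$J(\bar x+h)-J(\bar x)\le4C_0(1+\epsilon/\lambda)\sqrt\ell\,[h]\le\nu[h]/4.\tag{4}$$
It also gives
$$|\xi^\top w|\le R\nu[h]/4,\qquad D(g+w)\ge R-\nu[h]/4.\tag{5}$$
The last inequality is trivial if $R=0$. Otherwise it holds because $\xi/R$ is a subgradient of $D$ at $g$. Note also that $\|\bar x+h\|_2-1\ge r^2/3$.

For the $\ell_1$ penalty, $\|\bar x+h\|_1-\|\bar x\|_1\ge[h]-2\sqrt Kr$. Then (4) yields
$$\gamma r^2/3+D(g+w)-R\le2\nu\sqrt Kr-3\nu[h]/4,$$
and (5) implies $[h]\le4\sqrt Kr$. For the $\ell_0$ constraint, $h_{T^c}$ is $K$-sparse, so $[h]\le2\sqrt Kr$. In both cases,
$$\nu[h]/4\le\sqrt d\,r,\qquad \gamma r^2/3+D(g+w)\le R+2\sqrt d\,r.\tag{6}$$
Combining (5) and (6) gives $\gamma r\le9\sqrt d$, which is the second bound.

For the first bound, write $V=V(\rho)$. By Lemma 3 and (6),
$$D_P(w)\ge\big(\tfrac13\sqrt{|P|}-\sqrt d\big)r\qquad(P=P_0,P_1).\tag{7}$$

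Suppose that $\rho>\epsilon$. Then $V=C_1d$ by continuity. Subadditivity, Lemma 1(a) and (6) give
$$D_{P_1}(w)\le D(g+w)+D_{P_1}(-g)\le R+2\sqrt d\,r+6\rho\sqrt{|P_1|}.$$
Here $|P_1|\ge cC_1d$ and $R\le C\rho\sqrt{|P_1|}$. For large $C_1$, (7) gives $r\le C\rho$. This is the claim, since $d/V$ is a constant.

Suppose finally that $\rho=\epsilon$. Lemmas 1(a) and 2(c) give $\|\xi\|_1\ge c\epsilon V$, while $R^2\le C\epsilon^2V$. By Lemma 1(c), $|P_0|\ge cV$. Since $m$ is constant on each pair of $P_0$,
$$D(m+w)\ge D_{P_0}(m+w)=D_{P_0}(w)\ge c\sqrt V\,r.$$
Lemma 1(b), (5) and (6) now yield
$$cVr^2\le(R+2\sqrt d\,r)^2-R^2+2R\sqrt d\,r=6R\sqrt d\,r+4dr^2.$$
As $V\ge C_1d$, the last term is absorbed on the left. Therefore $r\le CR\sqrt d/V\le C\epsilon\sqrt{d/V}$. ∎

**Corollary 1.** Suppose in addition that $S$ is an interval of length $\tau\ge C_1d/M$. Then the error is at most $C\min\{\mathcal E(d),\sqrt d/\gamma\}$, where
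$$\mathcal E(d)=\epsilon\sqrt{\frac d{M\mu(\epsilon)}}+\frac1M\sqrt{\frac{\epsilon d}\tau}+\frac d{\tau M^2}.$$
Here $\mu(\epsilon)=\tau+2\epsilon$ in case (R) and $\mu(\epsilon)=\tau$ in case (F).

*Proof.* The number $r_1=C_1d/(\tau M^2)$ is at most $1/M$, so $V(r_1)\ge C_1d$. Thus $\rho$ exists, and $\rho\le r_1$ if $\rho>\epsilon$. If $\rho=\epsilon$, use $1/V(\epsilon)\le1/(M\mu(\epsilon))+1/(M^2\tau\epsilon)$. ∎

When $\epsilon\lesssim\lambda$ and $t\lesssim L$, one can take $d\asymp L$. In case (R), the true saturation indicator has
$$\lambda=\mathbb E[\varphi(\max S-n_i)+\varphi(\min S-n_i)]\ge c,$$
where $\varphi$ is the normal density. So $\gamma=0$ and $\nu=C\sqrt\ell$ serve for all curves and noise levels in Assumption 2. Since $\mu(r)\ge2r$ in this case, the error is $O(\sqrt{\epsilon d/M}+d/M)$ however small the active set is.

**Remark 1 (all bounded noise).** If $\epsilon$ is known, as in [1], the variance condition can be dropped. Draw an independent standard Gaussian matrix $\Phi'$ and run (1) with $\tilde\Phi=(\Phi+\epsilon\Phi')/\sqrt{1+\epsilon^2}$. The matrix $\Phi''=(\epsilon\Phi-\Phi')/\sqrt{1+\epsilon^2}$ is independent of $\tilde\Phi$, and
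$$\sqrt{1+\epsilon^2}\,q=\tilde\Phi\bar x+\big(\epsilon\Phi''\bar x+\sqrt{1+\epsilon^2}\,n\big).$$
Both assumptions then hold for a rescaled curve, with $b$ replaced by $3b^2$, noise level $3\epsilon$, $\kappa=1/9$ and correlation $\lambda/\sqrt{1+\epsilon^2}$. So Corollary 1 holds, with other constants, for every noise law with $|n_i|\le\epsilon$.

## III. Matching Lower Bounds

Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma=\epsilon/2$. This satisfies Assumption 2 with $\kappa=1/4$.

In case (R), let $s$ be the true saturation indicator and put $\Lambda=\infty$.

In case (F), let $s_i=0$ on $\Omega$. Outside $\Omega$, let $s_i=\pm1$ have conditional mean $\theta\tanh q_i$, where $0<\theta\le1/2$. Then
$$\lambda=\frac{\theta\,\mathbb E[q_i\tanh q_i;\ q_i\notin S]}{1+\sigma^2}\asymp\theta,$$
so every $\lambda\in(0,c]$ occurs. Put $\Lambda=\sqrt{L/M}/\lambda$.

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is at most $2$, and at most the Kullback–Leibler divergence.

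**Lemma 4.** Let $0<r\le1/2$ and $q=\sqrt{1-r^2}\,u+rw+n$, where $u,w\sim\mathcal N(0,I_M)$ and $n$ are independent. Let data $O$ be drawn from a law $P_q$ that depends only on $q$. For $\sigma<a<\sqrt{\sigma^2+r^2}$, represent $q$ as $p+a\zeta$, with independent $p\sim\mathcal N(0,(1+\sigma^2-a^2)I)$ and $\zeta\sim\mathcal N(0,I)$. Let $q^{(i)}$ be $q$ with its $i$th entry replaced by $p_i-a\zeta_i$. Then the mutual information satisfies
$$I(w;O\mid u)\le\int_\sigma^{\sqrt{\sigma^2+r^2}}\mathcal H(a)\,\frac{da}a,\qquad \mathcal H(a)=\sum_{i=1}^M\mathbb E\big[\zeta_i^2H^2(P_q,P_{q^{(i)}})\big].$$

**Theorem 2.** Let $K\ge9$ and $N\ge8K$, and consider any decoder.

(a) Fix any curve with $\epsilon\ge1/M$ and $V(\epsilon)\ge L$. Even if the decoder knows the curve, some $K$-sparse unit signal has error at least $c\min\{\epsilon\sqrt{L/V(\epsilon)},\Lambda\}$ with probability at least $1/2$.

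(b) Let $S\subset[-b,b]$ be an interval of length $\tau\ge L/M$, and let $0\le\epsilon\le b$. For some curve with active set $S$ and some $K$-sparse unit signal, the error is at least $c\min\{\mathcal E(L),\Lambda\}$ with probability at least $1/2$.

*Proof.* For $k<n$, an $n$-set has at least $(n/(4k))^{k/2}$ subsets of size $k$ with pairwise intersections smaller than $k/2$ [16, Lemma 10.12]. Take $k=K-1$ and $n=N-1$. The normalized indicator vectors form a $1$-separated set $\mathcal V\subset e_1^\perp$ with $\log|\mathcal V|\ge\max\{cL,4\log2\}$.

Draw $v$ uniformly from $\mathcal V$, and let $\bar x=\sqrt{1-r^2}\,e_1+rv$. The data $O$ depend on $(v,\Phi)$ only through $u=\Phi e_1$ and $w=\Phi v$. Hence
$$I(v;\Phi,O)=I(v;O\mid\Phi)\le I(w;O\mid u).$$
If this is at most $\frac14\log|\mathcal V|$, Fano's inequality gives error at least $r/2$ with probability at least $1/2$.

To apply Lemma 4, define an event $E_i$. In case (R), it is $\{p_i\in S_{a|\zeta_i|}\}$. In case (F), it is the event that at least one of $p_i\pm a\zeta_i$ lies in $S$. The density of $p_i$ is at most $1/2$, so (2) gives
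$$\mathbb P(E_i\mid\zeta_i)\le(1+|\zeta_i|)\mu(a).$$
Outside $E_i$, the laws $P_q$ and $P_{q^{(i)}}$ agree in case (R). In case (F), they differ only in the mean of $s_i$, and $H^2\le C\lambda^2a^2\zeta_i^2$. Therefore
$$\mathcal H(a)\le CM\mu(a)+CLa^2/\Lambda^2.\tag{8}$$

For (a), take $r=c'\min\{\epsilon\sqrt{L/V(\epsilon)},\Lambda\}$ with a small constant $c'$. Then $r\le\sigma$, and the range of integration lies below $\epsilon$. Since $M\mu(\epsilon)=V(\epsilon)$,
$$I(w;O\mid u)\le CV(\epsilon)r^2/\epsilon^2+CLr^2/\Lambda^2\le Cc'^2L.\tag{9}$$
This proves (a).

For (b), we draw the curve at random. Let $Z(a)$ be the first time at which an independent Brownian motion reaches level $a$. The process $Z$ is strictly increasing and has independent increments. An increment over length $\Delta$ has the law of $\Delta^2/\chi^2$, with $\chi\sim\mathcal N(0,1)$. Put $\psi(t)=Z(t-\min S)$ on $S$, and extend $\psi$ by its endpoint values.

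The points $q_j\in S$ cut $S$ into gaps. We give the decoder $s$, the order of these points, and the increments of $\psi$ over all gaps. These determine the original data, and (8) still holds for them.

Let $\mathcal B_i$ consist of the endpoints of $S$ and the points $q_j\in S$ with $j\ne i$. Put $\delta_i=\operatorname{dist}(p_i,\mathcal B_i)$. Suppose that $E_i$ occurs and $a|\zeta_i|\le\delta_i/2$. Then both points $p_i\pm a\zeta_i$ lie in $S$, between the same two neighbors in $\mathcal B_i$. Only two gap lengths change. Each changes by a factor $\varrho\in[1/3,3]$ with $|\varrho-1|\le4a|\zeta_i|/\delta_i$.

An increment is a function of $\chi/\Delta\sim\mathcal N(0,\Delta^{-2})$, so each change contributes divergence at most $C(\varrho-1)^2$. Thus, everywhere on $E_i$,
$$H^2(P_q,P_{q^{(i)}})\le C\sum_{t\in\mathcal B_i}\min\Big\{1,\frac{a^2\zeta_i^2}{(p_i-t)^2}\Big\}.$$
Each summand has Lebesgue integral $4a|\zeta_i|$ in $p_i$. The set $\mathcal B_i$ is independent of $(p_i,\zeta_i)$, and $\mathbb E|\mathcal B_i|\le2+M\tau\le3M\tau$. So the first term of (8) can also be replaced by $CM^2\tau a$. Taking the smaller bound gives
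$$\mathcal H(a)\le CV(a)+CLa^2/\Lambda^2.$$

Take $r=c'\min\{\mathcal E(L),\Lambda\}$ and put $r_0=L/(\tau M^2)\le1/M$. Note that $V(r_0)\ge L$, and that $V(a)\le3M^2\tau a$ for all $a$.

If $\epsilon\ge r_0$, these facts give $\mathcal E(L)\le C\epsilon\sqrt{L/V(\epsilon)}\le C\epsilon$, and (9) applies again.

If $\epsilon<r_0$, then $\mathcal E(L)\le3r_0$. The range of integration has length at most $r$, so
$$I(w;O\mid u)\le CM^2\tau r+CLr^2/\Lambda^2\le Cc'L.$$

In both situations, Fano's inequality applies for small $c'$. It bounds the failure probability averaged over $(v,\psi)$, so the same bound holds for some fixed pair. ∎

In case (R), part (b) and Corollary 1 give the minimax error stated in the Introduction. In case (F), they match when $\epsilon\lesssim\lambda\le c$, $M\gtrsim L/\lambda^2$ and $\gamma\asymp\lambda\sqrt M$. Part (a) matches Theorem 1 curve by curve when $\epsilon\ge1/M$ and $V(\epsilon)\ge C_1d$, under the same conditions on the signs. This includes the known hard clipping of [1].

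## IV. Fast Algorithms for Convex and Nonconvex Penalties

With the $\ell_1$ penalty, (1) is a second-order cone program of polynomial size. It also retains the explicit ADMM updates that motivate [1]. Introduce $z=x$ and $v=\Phi x$, scaled multipliers $\alpha_1,\alpha_2$, and a parameter $\beta>0$. One iteration has four steps.

1. **$x$-subproblem.** Set
$$x=(I+\Phi^\top\Phi)^{-1}\big(z-\alpha_1+\Phi^\top(v-\alpha_2+\omega s)\big),$$
with the scalar $\omega$ chosen so that $s^\top\Phi x=1$.
2. **$z$-subproblem.** Obtain $z'$ by soft thresholding $x+\alpha_1$ at $\nu/\beta$. For the $\ell_0$ constraint, keep its $K$ largest entries in magnitude instead. Set $z=(1-\gamma/(\beta\|z'\|_2))_+z'$, with $z=0$ if $z'=0$.
3. **$v$-subproblem.** With $v'=\Phi x+\alpha_2$, set
$$v=v'+\min\{1,1/(\beta D(v'))\}\,(\Pi_{\mathcal C}v'-v').$$
4. **Multipliers.** Add $x-z$ to $\alpha_1$ and $\Phi x-v$ to $\alpha_2$.

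To compute the projection $\Pi_{\mathcal C}v'$, sort $\Omega$ by $y_i$, break ties by $v_i'$, and pool adjacent violators [17]. This takes $O(M\log M)$ operations. The convex case falls under standard ADMM theory [18]. For the $\ell_0$ constraint, Theorem 1 concerns global minimizers, and we do not claim that the iteration finds one.

## V. Conclusion

Order information and a linear loss suffice for optimal sparse recovery from an uncalibrated saturating detector. Above noise level $1/M$, calibration improves the error only by a constant factor. Without noise, calibration permits exact recovery [3], and its absence costs an error of order $K\log(eN/K)/(\tau M^2)$. As in [1], the guarantees concern a fixed signal. The lower bound for unknown curves uses rough curves, so smoothness assumptions may allow faster rates.

## Supplement: Proofs of the Lemmas

### A. Proof of Lemma 1

The function $D_P$ is the distance to the larger cone defined by the pairs in $P$ alone. For $i\prec j$, we have $m_i\le m_j$, so $g_i-g_j\le|\xi_i|+|\xi_j|$. This proves (a).

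The polar cone $\mathcal C^\circ$ is generated by the vectors $e_i-e_j$ with $i\prec j$. Moreau's decomposition gives $\xi\in\mathcal C^\circ$, $\xi^\top m=0$ and
$$D(v)^2=\max_{\zeta\in\mathcal C^\circ}\big(2\zeta^\top v-\|\zeta\|_2^2\big).$$
Testing with $\xi+\zeta$, where $\zeta\in\mathcal C^\circ$, gives
$$D(g+w)^2\ge R^2+2\xi^\top w+2\zeta^\top(m+w)-\|\zeta\|_2^2.$$
Maximizing over $\zeta$ proves (b).

For (c), write $\xi=\sum_{i\prec j}\omega_{ij}(e_i-e_j)$ with nonnegative weights of least total sum. We cannot have both $\omega_{ij}>0$ and $\omega_{jk}>0$, because rerouting weight through $i\prec k$ would reduce the sum. So $|\xi_i|$ is the total weight of the pairs containing $i$, and $\|\xi\|_1=2\sum\omega_{ij}$.

Every term of $0=\xi^\top m=\sum\omega_{ij}(m_i-m_j)$ is nonpositive. Hence $m_i=m_j$ whenever $\omega_{ij}>0$. Let $P_0$ be a maximal matching among the pairs of positive weight. Its $2|P_0|$ indices meet every such pair. By Cauchy–Schwarz, $\|\xi\|_1/2\le\sqrt{2|P_0|}\,R$. ∎

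### B. Proof of Lemma 2

**Part (a).** Put $Y_i=n_i^2/(2\rho^2)$. Assumption 2 gives $\mathbb E[e^{Y_i}(1+|n_i|/\rho)^2]\le C$. Given $n_i$, the density of $q_i$ is at most $1/2$. By Markov's inequality, it suffices to prove
$$\mathbb E\exp\big(R^2/(32\rho^2)\big)\le e^{CV}.\tag{10}$$

Suppose that $M\rho\ge1$. Let $v_i=q_i$ if $q_i\in S_{|n_i|}$, and $v_i=g_i$ otherwise. Then $\psi(v_i)=y_i$ on $\Omega$, so $v\in\mathcal C$. Hence $R^2\le2\rho^2\sum_iY_i\mathbf 1\{q_i\in S_{|n_i|}\}$. Independence and (2) give
$$\mathbb Ee^{R^2/(2\rho^2)}\le\big(1+\mathbb E[e^{Y_1}\mu(|n_1|)]\big)^M\le e^{CM\mu(\rho)},$$
which implies (10).

Suppose now that $M\rho<1$. Write $i\to j$ if
$$j\ne i,\qquad |q_i-q_j|\le2|n_i|,\qquad q_j\in S_{2|n_i|}.$$
Call $i$ *marked* if $i\to j$ for some $j$. Call a pair *inverted* if $\prec$ and $g$ order it in strictly opposite ways.

For an inverted pair with $|n_j|\le|n_i|$,
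$$|q_i-q_j|+|g_i-g_j|=|n_i-n_j|\le2|n_i|,\tag{11}$$
and $S$ meets the segment between $q_i$ and $q_j$. Thus $i\to j$. In particular, two unmarked indices are never inverted.

For marked $i\in\Omega$, let $v_i$ be the point nearest to $q_i$ in $[l_i,u_i]$, where
$$l_i=\max\{g_j:j\prec i,\ j\text{ unmarked}\},\qquad u_i=\min\{g_j:i\prec j,\ j\text{ unmarked}\}.$$
An empty maximum is $-\infty$ and an empty minimum is $+\infty$. The previous paragraph shows that $l_i\le u_i$. For all other indices, let $v_i=g_i$.

The numbers $l_i,u_i,q_i$ are nondecreasing along $\prec$, so $v\in\mathcal C$. If a marked $i$ is inverted with an unmarked $j$, then $|n_j|<|n_i|$. So (11) gives $l_i\le g_i+2|n_i|$ and $u_i\ge g_i-2|n_i|$. Therefore $|v_i-g_i|\le2|n_i|$, and
$$R^2\le8\rho^2\sum_{i\text{ marked}}Y_i.$$

Let $A$ be a uniformly random subset of the indices, and put
$$Z_A=\sum_{i\in A}Y_i\mathbf 1\{i\to j\text{ for some }j\notin A\}.$$
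Every marked index is counted with probability at least $1/4$, so $R^2/(32\rho^2)\le\mathbb E_AZ_A$. Define
$$\Theta(t)=\mathbb E\big[2|n_1|e^{Y_1}\mathbf 1\{t\in S_{2|n_1|}\}\big].$$
Then $0\le\Theta\le C\rho$, and (2) gives $\mathbb E\Theta(q_j)\le C\rho\mu(\rho)$.

Fix $A$ and condition on $(q_j)_{j\notin A}$. The terms of $Z_A$ are independent, and each has exponential moment at most $1+\sum_{j\notin A}\Theta(q_j)$. Since $M\Theta\le C$,
$$\mathbb Ee^{Z_A}\le\big(\mathbb Ee^{M\Theta(q_1)}\big)^M\le e^{CM^2\rho\mu(\rho)}.$$
Jensen's inequality in $A$ proves (10).

**Parts (b) and (c).** Fix $0<r\le\rho$. We construct disjoint open intervals $A_1,A_1',\dots,A_k,A_k'\subset[-2b,2b]$ of a common length $r'\le r$. Each $A_l'$ is immediately to the right of $A_l$, and $q_i\in A_l$, $q_j\in A_l'$ imply $i\prec j$.

- In case (R), take a maximal $2r$-separated set $\{t_l\}\subset S$. Use $A_l=(t_l-r,t_l)$ and $A_l'=(t_l,t_l+r)$. Then $kr\ge\mu(r)/6$.
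- In case (F), cut $S$ into $2k$ equal parts, with $k=\lceil\tau/(2r)\rceil$. Then $kr'=\tau/2$ and $r'\ge\min\{r,\tau\}/2$. Also $M\tau\ge V\ge1$.

In both cases, $k\min\{Mr',(Mr')^2\}\ge cV(r)$.

Let $E,E'\subset[-C\rho,C\rho]$ each contain $n_i$ with probability at least $c$. Count the samples with $(q_i,n_i)\in A_l\times E$ and those with $(q_i,n_i)\in A_l'\times E'$. Let $X_l$ be the smaller count. Pairing such samples gives a matching of size $\sum_lX_l$. Each of the two events has probability at least $cr'$.

Temporarily let the sample size be Poisson with mean $M/2$. All counts become independent Poisson variables with means at least $a=cMr'$. Hence
$$\mathbb Ee^{-X_l}\le\min\big\{1-(1-e^{-1})(1-e^{-a})^2,\ 2e^{-(1-e^{-1})a}\big\}\le e^{-c\min\{a,a^2\}}.$$
By Markov's inequality, $\sum_lX_l\ge cV(r)$ except with probability $e^{-cV(r)}$. The sum is nondecreasing in the sample size, and the Poisson size is at most $M$ with probability at least $1/2$. So the failure probability for $M$ samples is at most $2e^{-cV(r)}$.

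For (b), take $r=\rho$ and $E=E'=[-2\rho,2\rho]$. This set has probability at least $3/4$, because $\mathbb En_i^2\le\epsilon^2$.

For (c), the Paley–Zygmund inequality gives $\mathbb P(|n_1-n_2|>\delta\epsilon)\ge\delta$ for some $\delta=\delta(\kappa)\in(0,1)$. Let $a_-$ and $a_+$ be noise quantiles of levels $\delta/8$ and $1-\delta/8$. Both $n_1$ and $n_2$ lie in $[a_-,a_+]$ with probability at least $1-\delta/2$. Therefore $a_+-a_->\delta\epsilon$.

Take $r=\delta\epsilon/4$. Let $E$ and $E'$ be the intersections of $(-\infty,a_-]$ and $[a_+,\infty)$ with $[-C\epsilon,C\epsilon]$. For large $C$, each has probability at least $\delta/16$. Every resulting pair satisfies
$$g_i-g_j=(q_i-q_j)+(n_j-n_i)\ge\delta\epsilon/2.$$
Finally, $V(r)\ge(\delta/4)^2V(\epsilon)$ by (2). ∎

### C. Proof of Lemma 3

As in [7], we separate the direction $\bar x$. Let $G=\Phi(I-\bar x\bar x^\top)+g'\bar x^\top$, where $g'$ is a new standard Gaussian vector. Then $G$ is a standard Gaussian matrix independent of $(g,n,s)$, and $Gh=\Phi h$ for $h\perp\bar x$. We may therefore regard $v$ and $P$ as fixed.

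Let $\|\zeta\|_{(K)}$ be the Euclidean norm of the $K$ largest entries of $\zeta$ in magnitude. Splitting the coordinates into $T$, these entries and the rest gives
$$|\zeta^\top h|\le2\|\zeta\|_{(K)}[h]/\sqrt K.$$
For $\zeta\sim\mathcal N(0,I_N)$, the $1$-Lipschitz function $\|\zeta\|_{(K)}$ has mean $O(\sqrt L)$. It is thus $O(\sqrt{K\ell})$ except with probability $e^{-K\ell}$. For $v\ne0$, taking $\zeta=G^\top v/\|v\|_2$ proves the first claim.

For the second, let $k=|P|\ge1$. The row differences $(G_i-G_j)/\sqrt2$ over $(i,j)\in P$ are independent standard Gaussian vectors $a_1,\dots,a_k$. Put
$$W=\sup_{[h]\le\sqrt K}\Big(\frac{k\|h\|_2}{\sqrt{2\pi}}-\sum_{l=1}^k(a_l^\top h)_+\Big).$$
Symmetrization and contraction [19] give $\mathbb EW\le4\sqrt k\,\mathbb E\|\zeta\|_{(K)}$. Moreover, $W$ is $\sqrt k$-Lipschitz in $(a_l)$. So $W=O(\sqrt{kK\ell})$ except with probability $e^{-K\ell}$. The claim follows from homogeneity and $D_P(Gh)\ge k^{-1/2}\sum_l(a_l^\top h)_+$. ∎

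### D. Proof of Lemma 4

We use the identity of Guo, Shamai and Verdú [20]. If $\mathbb E\|X\|_2^2<\infty$ and $Y_\theta=\sqrt\theta X+Z$, with $Z$ an independent standard Gaussian vector, then
$$I(X;Y_\theta)=\frac12\int_0^\theta\mathbb E\big\|X-\mathbb E[X\mid Y_{\theta'}]\big\|_2^2\,d\theta'.$$

Put $t_1=r^2+\sigma^2$. Realize $rw=B_{r^2}$ and $X=rw+n=B_{t_1}$ on a Brownian motion in $\mathbb R^M$ that is independent of $u$. For $t<t_1$, the law of $B_t$ given $(X,u,O)$ is
$$\mathcal N\big(tX/t_1,\ t(t_1-t)I/t_1\big).$$
This is a Gaussian channel with $\theta=t/(t_1(t_1-t))$, so $d\theta=dt/(t_1-t)^2$. The chain rule gives
$$I(B_t;O\mid u)=I(B_t;X\mid u)-I(B_t;X\mid u,O).$$
Apply the identity to both terms. Since $\mathbb E[X\mid B_{t'},u]=B_{t'}$, Pythagoras' theorem gives
$$I(B_t;O\mid u)=\frac12\int_0^t\frac{\mathbb E\big\|\mathbb E[X-B_{t'}\mid B_{t'},u,O]\big\|_2^2}{(t_1-t')^2}\,dt'.$$
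Take $t=r^2$. If $\sigma=0$, let $t\uparrow r^2$ instead and use the lower semicontinuity of mutual information.

Substitute $a^2=t_1-t'$, $\zeta=(X-B_{t'})/a$ and $p=\sqrt{1-r^2}\,u+B_{t'}$. This gives
$$I(w;O\mid u)\le\int_\sigma^{\sqrt{\sigma^2+r^2}}\sum_i\mathbb E\big(\mathbb E[\zeta_i\mid B_{t'},u,O]\big)^2\,\frac{da}a.$$

In the $i$th term, condition also on $|\zeta_i|$ and $(q_j)_{j\ne i}$. By Jensen's inequality, this can only increase the term. Given all conditioning variables except $O$, the sign of $\zeta_i$ is a fair coin. Its two values give $O$ the laws $P_q$ and $P_{q^{(i)}}$. The posterior mean of this sign therefore has second moment
$$\int\frac{(dP_q-dP_{q^{(i)}})^2}{2(dP_q+dP_{q^{(i)}})}\le H^2(P_q,P_{q^{(i)}}).$$
Multiplying by $\zeta_i^2$, taking expectations and summing over $i$ proves the lemma. ∎
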